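# Resilient Containment Control Under Correlated Sensor Attacks and Actuator Attacks of Arbitrary Growth: Exact Solvability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study containment control of linear heterogeneous multi-agent systems (MAS) in which the sensors and actuators of all followers are attacked. The sensor attacks may be unbounded but have bounded differences. We assume exact models, unsaturated inputs, a fixed digraph in which every follower is reachable from a leader, leaders without stable modes, and stabilizable followers that can reproduce the leaders' dynamics. Zuo, Zhang, and Wang stated that bounded containment is then always achievable if the attacks have bounded derivatives. We show that it is achievable if and only if the leader matrix is nonsingular and no follower shares an input direction with all the followers upstream of it. Under the second condition, we construct one fully distributed controller that keeps the error uniformly ultimately bounded with no limit on the growth of the attacks. Actuator attacks need only be locally bounded. Sensor attacks must be locally Lipschitz and, for a fixed fraction above one half of every unit time window, stay within bounded distance of the outputs of linear generators. These generators are unknown and may switch, but their complexity is bounded and their modes stay away from those of the leaders. Boundedness becomes impossible if the fraction equals one half or a leader mode is allowed. When the common part of the sensor attacks is unrestricted, we determine the optimal order of growth of the error.

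**Index Terms:** Containment control, false data injection, funnel control, heterogeneous MAS, solvability conditions.

## I. Introduction

In containment control, followers use local measurements and messages from their neighbors to approach the convex hull of several leaders. An adversary who corrupts both the measurements and the inputs of a follower can push it off course and hide the displacement. Since the injected signals are chosen deliberately, there is little reason to expect them to be bounded or to grow slowly.

One line of defense identifies the corrupted components, which requires enough of them to be intact [5], [6]. A second line compensates for the attacks by feedback. Feng and Hu [2] consider unbounded sensor attacks with bounded derivatives and intact actuators. Wang et al. [3] allow exponentially growing attacks on actuators and observers, but use the true states. Nematollahi et al. [4] treat state- and input-dependent actuator attacks with a bounded exogenous part, also with intact measurements.

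The closest work is that of Zuo, Zhang, and Wang [1]. There all sensors and actuators are attacked, and the sensor attacks are *correlated*, meaning that their differences are bounded. Theorem 1 of [1] asserts that the containment error can be made uniformly ultimately bounded (UUB) whenever all attacks have bounded derivatives. Relaxing this restriction, which permits at most linear growth, is left open in [1]. The present paper settles that question and corrects the theorem. Under the standing Assumptions 1–4 of [1], its contributions are the following.

- We give one controller for all locally bounded actuator attacks and all correlated, *nonresonant* sensor attacks (Definition 1 and Theorem 1). It requires that no input direction be shared by a follower and all those upstream of it. Both attacks may grow arbitrarily fast. The controller is not told the order, modes, switching times, or amplitudes of the sensor attack, and it uses no global graph information.

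- We prove matching impossibility results for arbitrary causal distributed controllers (Theorem 2). For sensor attacks with $p(d/dt)\delta_i^s$ bounded, where $p$ is any non-Hurwitz polynomial, this gives a necessary and sufficient solvability condition. The case $p(s)=s$ shows that Theorem 1 of [1] is false as stated, and that our controller covers every network on which its conclusion can hold.

- If only the correlation is assumed, no controller keeps the error bounded. Under the same condition on input directions, the optimal order of growth is $\int_0^t\|e^{Ss}\|ds$, where $S$ is the leader matrix (Theorem 3).

Several tools are borrowed. We use funnel feedback [7], node-wise funnel coupling [8], logarithmic barrier functions [9], parity residuals [10], and modulating functions [11]. Pooling input-free information over a network is the principle of distributed unknown-input observers [12], and our choice of model order is in the spirit of structural risk minimization [13]. The lower bounds use indistinguishable trajectories as in [5]. The fraction one half is a temporal analogue of the sensor count in [6].

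Section II states the problem, and Section III designs and analyzes the controller. Section IV proves the impossibility results. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations and Graph Theory

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_{L^2}$ for the norm of $L^2((0,1),\mathbb R^n)$, and $\partial=d/dt$. The spectrum of $S$ is $\operatorname{spec}(S)$.

The sets of followers and leaders are $\mathscr F=\{1,\dots,N\}$ and $\mathscr L$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives from follower $j$, and $g_{ik}\ge0$ is positive when it receives from leader $k$. The follower digraph has Laplacian $\mathcal L$ and is connected when directions are ignored. Let $\mathcal G_k=\operatorname{diag}(g_{ik})$. The *upstream set* $\mathscr U_i$ consists of $i$ and all followers having a directed path to $i$.

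### B. Problem Formulation

The followers, their measurements, and the leaders obey

$$\dot x_i=A_ix_i+B_i(u_i+\delta_i^a),\qquad \bar x_i=x_i+\delta_i^s,\qquad i\in\mathscr F, \tag{1}$$

$$\dot x_k=Sx_k,\qquad k\in\mathscr L, \tag{2}$$

with all states in $\mathbb R^n$. After discarding redundant inputs, each $B_i$ has full column rank. An attack is *admissible* if each $\delta_i^a$ is measurable and locally bounded, each $\delta_i^s$ is locally Lipschitz, and for some unknown $\omega\ge0$,

$$\|\delta_i^s(t)-\delta_j^s(t)\|\le\omega,\qquad i,j\in\mathscr F,\quad t\ge0. \tag{3}$$

By connectivity, the bounds that [1] imposes between neighbors imply (3). The next four assumptions are those of [1] and hold throughout.

**Assumption 1:** Every follower is reachable from some leader.

**Assumption 2:** No eigenvalue of $S$ has negative real part.

**Assumption 3:** All pairs $(A_i,B_i)$ are stabilizable.

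**Assumption 4:** There are matrices $\Gamma_i$ with $S=A_i+B_i\Gamma_i$.

Solvability will turn out to depend on the following heterogeneity condition.

**Condition H:** For every $i\in\mathscr F$,

$$\bigcap_{j\in\mathscr U_i}\operatorname{im}B_j=\{0\}. \tag{4}$$

Let $x$ stack the followers' states and let $H_0=(\mathcal L+\sum_k\mathcal G_k)\otimes I_n$. This matrix is invertible by Lemma 1 below. The containment error of [1] is

$$e=x-x^*,\qquad x^*=H_0^{-1}\sum_{k\in\mathscr L}(\mathcal G_k\mathbf 1_N)\otimes x_k. \tag{5}$$

Each $x_i^*$ is a fixed convex combination of the leaders' states, so $\dot x_i^*=Sx_i^*$.

**Definition 1 (Nonresonant attacks):** For an integer $m\ge1$, let $\mathcal P_m$ be the set of monic real polynomials of degree at most $m$ whose roots $\lambda$ satisfy
$$|\lambda|\le m,\qquad \operatorname{dist}(\lambda,\operatorname{spec}(S))\ge1/m.$$
A function $y\in L^2((0,1),\mathbb R^n)$ belongs to $\mathcal Y_m$ if there are at most $m$ disjoint open subintervals, of total length at least $\frac12+\frac1{2m}$, on each of which $y$ solves $p(\partial)y=0$ for some $p\in\mathcal P_m$. Elsewhere $y$ is arbitrary.

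An admissible attack belongs to $\mathcal W(m,\omega)$ if (3) holds and, for each $i$ and each integer $l\ge1$, some $y\in\mathcal Y_m$ satisfies
$$\|\delta_i^s(l-1+\cdot)-y\|_{L^2}\le\omega .$$

**Remark 1:** The sets $\mathcal Y_m$ increase with $m$ and contain $0$. The polynomials, subintervals, and amplitudes may change from window to window, and the amplitudes are unrestricted. The window length is only a choice of time unit.

For a monic real polynomial $p$, let $\mathcal C_p$ be the class of admissible attacks for which each $\delta_i^s$ is $\deg p$ times continuously differentiable and $p(\partial)\delta_i^s$ is bounded. The attacks of [1] lie in $\mathcal C_p$ with $p(s)=s$.

**Remark 2:** If $p$ has no root in $\operatorname{spec}(S)$, then every attack in $\mathcal C_p$ lies in some $\mathcal W(m,\omega)$. Indeed, $p\in\mathcal P_m$ for large $m$. On each window, let $y$ solve $p(\partial)y=0$ with the same initial data as $\delta_i^s$. Variation of constants bounds $\delta_i^s-y$ uniformly over the windows.

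A *distributed controller* is a deterministic causal rule that computes $u_i$ from the histories of the leaders' states and of $\bar x_j$, $j\in\mathscr U_i$. We require that, for the attacks considered, the closed loop on each $\mathscr U_i$ have a unique solution on $[0,\infty)$. The rule may be nonlinear and time-varying, and may depend on all the system matrices and the whole graph.

**Definition 2:** The error is *UUB with bound $b$* over a class of attacks if, for all $a\ge0$ and $b'>b$, there is a $T$ such that
$$\|x(0)\|+\sum_k\|x_k(0)\|\le a\quad\Longrightarrow\quad\|e(t)\|\le b'\ \text{ for all } t\ge T,$$
for every attack in the class.

**Problem 1:** Find one distributed controller under which $e$ is UUB over $\mathcal W(m,\omega)$ for every $m$ and $\omega$.

## III. Distributed Attack-Resilient Controller Design

All feedback loops use the same nonlinearity. For a vector signal $\nu$, set

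$$\kappa[\nu](t)=\frac{\nu(t)}{\rho(t)^2-\|\nu(t)\|^2},\qquad \rho(t)=(1+\|\nu(0)\|)e^{-t}, \tag{6}$$

which is defined while $\|\nu(t)\|<\rho(t)$. As in [3], we also let the adversary inject signals into the observers. These signals, $\delta_i^\xi$ and $\delta_i^q$, need only be measurable and locally bounded.

*Leader observer.* With $\xi_i(0)=0$, let

$$\dot\xi_i=S\xi_i+\kappa[\eta_i]+\delta_i^\xi,\qquad \eta_i=\sum_ja_{ij}(\xi_j-\xi_i)+\sum_kg_{ik}(x_k-\xi_i). \tag{7}$$

*Sensor attack observer.* Let $\Pi_i$ be the orthogonal projector onto $(\operatorname{im}B_i)^\perp$. With $q_i(0)=\bar x_i(0)$, let

$$r_i=\Pi_i\Big(\bar x_i-S\int_0^t\bar x_i\,ds\Big), \tag{8}$$

$$\dot q_i=\kappa[\psi_i]+\delta_i^q,\qquad \psi_i=\sum_ja_{ij}(q_j-q_i)+r_i-\Pi_iq_i, \tag{9}$$

$$f_i=q_i+S\int_0^tf_i\,ds. \tag{10}$$

We will see that $f_i$ is the sum of $\delta_i^s$, a bounded term, and a drift that approximately follows the leader dynamics. The next block estimates this drift.

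*Drift estimator.* Fix any integer $m_0\ge1$. At each integer time $l\ge1$, define

$$J_{il}(m)=\inf_{y\in\mathcal Y_m,\ \zeta\in\mathbb R^n}\big\|f_i(l-1+\cdot)-y-e^{S\cdot}\zeta\big\|_{L^2}. \tag{11}$$

Let $m_{il}$ be the least integer $m\ge m_0$ with $J_{il}(m)\le m$. It exists because $J_{il}(m)\le\|f_i(l-1+\cdot)\|_{L^2}$. By any fixed rule, select $(y_{il},\zeta_{il})\in\mathcal Y_{m_{il}}\times\mathbb R^n$ whose cost in (11) is at most $J_{il}(m_{il})+e^{-l}$.

Put $\hat z_{il}(t)=e^{S(t-l+1)}\zeta_{il}$ and $\hat z_{i,-1}=\hat z_{i0}=0$. For $l\ge0$, set

$$\hat z_i(t)=(l+1-t)\hat z_{i,l-1}(t)+(t-l)\hat z_{il}(t),\qquad t\in[l,l+1]. \tag{12}$$

This signal is causal and locally Lipschitz.

*Control protocol.* Finally, let

$$\hat x_i=\bar x_i-f_i+\hat z_i,\qquad \sigma_i=B_i^TP_i(\xi_i-\hat x_i),\qquad u_i=\Gamma_i\xi_i+\kappa[\sigma_i]. \tag{13}$$

Here $P_i\succ0$, which exists by Assumption 3, solves

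$$A_i^TP_i+P_iA_i+I_n-P_iB_iB_i^TP_i=0. \tag{14}$$

Follower $i$ needs to know only $A_i$, $B_i$, $S$, and its own edge weights. It transmits $(\xi_i,q_i)\in\mathbb R^{2n}$.

The analysis rests on three lemmas. For strongly connected graphs, the first is a standard fact in distributed observer design [14].

**Lemma 1:** Let $D_i=D_i^T\succeq0$ satisfy $\bigcap_{j\in\mathscr U_i}\ker D_j=\{0\}$ for all $i$, and let $H=\mathcal L\otimes I_n+\operatorname{diag}(D_i)$. Then $\Theta H+H^T\Theta\succ0$ for some $\Theta=\operatorname{diag}(\theta_iI_n)$ with $\theta_i>0$. In particular, $-H$ is Hurwitz.

**Proof:** Order the strongly connected components so that $H$ is block lower triangular. On a component $\mathscr C$, let $(\theta_i)$ be a positive left null vector of the Laplacian of the induced subgraph, and put $c_i=\sum_{j\notin\mathscr C}a_{ij}$. The quadratic form of the corresponding diagonal block of $\Theta H$ is
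$$\frac12\sum_{i,j\in\mathscr C}\theta_ia_{ij}\|v_i-v_j\|^2+\sum_{i\in\mathscr C}\theta_iv_i^T(D_i+c_iI_n)v_i .$$
If it vanishes, all $v_i$ equal one vector $v$ with $D_iv=0$ and $c_iv=0$. If some $c_i>0$, then $v=0$. Otherwise $\mathscr C$ is an upstream set, and $v=0$ by hypothesis. The form is therefore positive definite.

Now multiply the weights on the $k$th component by $\epsilon^k$. After congruence by $\operatorname{diag}(\epsilon^{-k/2}I)$, the $(k,k')$ block of $\Theta H$ is its former value times $\epsilon^{(k-k')/2}$. The off-diagonal blocks tend to zero with $\epsilon$, so any small $\epsilon>0$ works. ∎

**Lemma 2:** Consider
$$\dot X=FX+G\kappa+w(t),\qquad \nu=\operatorname{col}(\nu_i)=r(t)-KX,\qquad \kappa=\operatorname{col}(\kappa[\nu_i]),$$
where $w$ is measurable and locally bounded and $r$ is locally Lipschitz. Suppose that $\Theta KG+(KG)^T\Theta\succ0$ for some $\Theta=\operatorname{diag}(\theta_iI)\succ0$. Then every initial state gives a unique solution on $[0,\infty)$. It is locally Lipschitz, $\kappa$ is continuous, and
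$$\|\nu_i(t)\|<\rho_i(t):=(1+\|\nu_i(0)\|)e^{-t}.$$

**Proof:** On the domain where $\|\nu_i\|<\rho_i$ for all $i$, the right-hand side satisfies the Carathéodory conditions and is locally Lipschitz in $X$. Hence there is a unique maximal solution, on $[0,t_*)$. Suppose that $t_*<\infty$.

The matrix $KG$ is invertible. For $Y=X-G(KG)^{-1}KX$,
$$\dot Y=\big(I-G(KG)^{-1}K\big)(FX+w),\qquad X=Y+G(KG)^{-1}(r-\nu).$$
Since $r$, $\nu$, and $w$ are bounded on $[0,t_*)$, Gronwall's inequality shows that $X$ is bounded there.

Let $W=-\frac12\sum_i\theta_i\log(1-\|\nu_i\|^2/\rho_i^2)$. Using $\dot\rho_i=-\rho_i$, we obtain, almost everywhere on $[0,t_*)$,
$$\dot W=\kappa^T\Theta(\dot\nu+\nu)=\kappa^T\Theta(\dot r-KFX-Kw+\nu)-\kappa^T\Theta KG\kappa\le c_1\|\kappa\|-c_2\|\kappa\|^2$$
for some $c_1,c_2>0$. Thus $\dot W\le c_1^2/(4c_2)$, and each ratio $\|\nu_i\|/\rho_i$ stays below a constant less than one. The graph of the solution then lies in a compact subset of the domain, which contradicts maximality. So $t_*=\infty$, and the regularity claims follow from the equation. ∎

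The third lemma separates nonresonant signals from leader trajectories, whatever their amplitudes.

**Lemma 3:** There are constants $1\le\gamma_1\le\gamma_2\le\cdots$, depending only on $S$, such that for all $y,y'\in\mathcal Y_m$ and $\zeta\in\mathbb R^n$,

$$\|\zeta\|\le\gamma_m\|y-y'+e^{S\cdot}\zeta\|_{L^2}. \tag{15}$$

**Proof:** The subintervals attached to $y$ and those attached to $y'$ overlap in total length at least $1/m$. The overlap consists of at most $m^2$ intervals. Hence there is an interval $(s_0,s_0+m^{-3})$ on which $\pi(\partial)(y-y')=0$, where $\pi$ is a product of two members of $\mathcal P_m$.

Fix a smooth function $\varphi$ with compact support in $(0,m^{-3})$ and integral one. Put $\Phi(s)=\varphi(s-s_0)e^{-Ss}$ and $v=y-y'+e^{S\cdot}\zeta$. On this interval, $\pi(\partial)v=e^{Ss}\pi(S)\zeta$. Integration by parts gives
$$\pi(S)\zeta=\int\Phi\,\pi(\partial)v\,ds=\int\big(\pi(-\partial)\Phi\big)v\,ds .$$
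The polynomial $\pi$ has degree at most $2m$. Its roots lie in a compact set that depends only on $m$ and $S$ and is disjoint from $\operatorname{spec}(S)$. Its coefficients and $\|\pi(S)^{-1}\|$ are therefore bounded in terms of $m$ and $S$, as are the first $2m$ derivatives of $\Phi$. The Cauchy–Schwarz inequality gives (15). Enlarging the constants makes them monotone and at least one. ∎

We can now solve Problem 1.

**Theorem 1:** Let Assumptions 1–4 and Condition H hold, and apply the controller (6)–(14). For every admissible attack and all measurable, locally bounded observer injections, the closed loop has a unique solution on $[0,\infty)$, with continuous inputs $u_i$.

For every $m\ge1$ and $\omega\ge0$, the error $e$ is UUB over $\mathcal W(m,\omega)$ with bound
$$b=C\gamma_{\bar m}\bar m,\qquad \bar m=\max\{m,\ m_0,\ \lceil c_0\omega\rceil+1\},$$
where $C$ and $c_0$ depend only on the system matrices and the graph. If $m\le m_0$, one may take $b=C\gamma_{\bar m}\omega$. If in addition $\omega=0$, then $e\to0$ exponentially. Neither the bounds nor the convergence times depend on the actuator attacks or the observer injections.

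**Proof:** Let $a$ bound the initial states as in Definition 2, and put
$$\varepsilon(t)=\omega+(1+a)e^{-t}.$$
Below, $C$ denotes constants that depend only on the system matrices and the graph.

*Step 1: The leader observer.* We have $\eta=H_0(x^*-\xi)$. By Assumption 1, Lemma 1 applies to $H_0$ with $D_i=\sum_kg_{ik}I_n$. Lemma 2, with $K=H_0$ and $G=I$, gives a global, locally Lipschitz solution satisfying

$$\|\xi(t)-x^*(t)\|\le C(1+a)e^{-t}. \tag{16}$$

*Step 2: The sensor attack observer.* Since $\Pi_jB_j=0$, Assumption 4 gives $\Pi_j\dot x_j=\Pi_jSx_j$ for any input. Hence

$$r_j=\Pi_j\Big(x_j(0)+\delta_j^s-S\int_0^t\delta_j^s\,ds\Big). \tag{17}$$

Thus $r_j$ is locally Lipschitz and independent of $u$ and $\delta^a$. The closed loop is therefore a cascade, and we can solve its blocks in order.

Let $H=\mathcal L\otimes I_n+\operatorname{diag}(\Pi_j)$, so that $\psi=r-Hq$. As $\ker\Pi_j=\operatorname{im}B_j$, Condition H is the hypothesis of Lemma 1. Moreover, $\psi_i(0)=\sum_ja_{ij}(\bar x_j(0)-\bar x_i(0))$ has norm at most $C(a+\omega)$. By Lemma 2, $q$ is global and locally Lipschitz, and $\|\psi(t)\|\le C\varepsilon(t)$. The linear equation (10) then defines a locally Lipschitz $f_i$ on $[0,\infty)$.

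Let $E_{ij}$ be the $n\times n$ blocks of $H^{-1}\operatorname{diag}(\Pi_j)$. From $H(\mathbf 1_N\otimes I_n)=\operatorname{diag}(\Pi_j)(\mathbf 1_N\otimes I_n)$ we get $\sum_jE_{ij}=I_n$. Define
$$\mu_i=\sum_jE_{ij}(\delta_j^s-\delta_i^s)-(H^{-1}\psi)_i,\qquad z_i=f_i-\delta_i^s-\mu_i .$$
Substituting $q=H^{-1}(r-\psi)$ and (17) into (10) gives
$$z_i=\sum_jE_{ij}x_j(0)+\int_0^t\Big(Sf_i-\sum_jE_{ij}S\delta_j^s\Big)ds .$$
With $w_i=S\mu_i-\sum_jE_{ij}S(\delta_j^s-\delta_i^s)$, it follows from this and (3) that

$$\begin{gathered}f_i=\delta_i^s+z_i+\mu_i,\qquad \dot z_i=Sz_i+w_i,\\ \|z_i(0)\|\le Ca,\qquad \|\mu_i(t)\|+\|w_i(t)\|\le C\varepsilon(t).\end{gathered} \tag{18}$$

The state estimation error is $\tilde x_i:=\hat x_i-x_i=\hat z_i-z_i-\mu_i$. It is locally Lipschitz and independent of $u$ and $\delta^a$.

*Step 3: The drift estimator.* Only this step uses membership in $\mathcal W(m,\omega)$. By (18) and variation of constants,

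$$\|z_i(t)-e^{S(t-l+1)}z_i(l-1)\|\le C\varepsilon(l),\qquad t\in[l-1,l+2]. \tag{19}$$

Let $y\in\mathcal Y_m$ approximate $\delta_i^s$ on the $l$th window as in Definition 1. By (18) and (19), the pair $(y,z_i(l-1))$ has cost at most $\tau_l:=c_0\varepsilon(l)$ in (11), for a suitable constant $c_0\ge1$. Hence $J_{il}(m')\le\tau_l$ for all $m'\ge m$, and so
$$m_{il}\le\bar m_l:=\max\{m,m_0,\lceil\tau_l\rceil\}.$$

Set $\beta_l=\bar m_l$ if $m>m_0$, and $\beta_l=\tau_l$ if $m\le m_0$. In the first case, $J_{il}(m_{il})\le m_{il}\le\beta_l$. In the second, $m_{il}\ge m$, so again $J_{il}(m_{il})\le\beta_l$. Since $e^{-l}\le\tau_l\le\beta_l$, the selected pair has cost at most $2\beta_l$.

Both $y$ and $y_{il}$ lie in $\mathcal Y_{\bar m_l}$. The triangle inequality and Lemma 3 therefore give
$$\|\zeta_{il}-z_i(l-1)\|\le3\gamma_{\bar m_l}\beta_l .$$
By (19), $\|\hat z_{il}-z_i\|\le C\gamma_{\bar m_l}\beta_l$ on $[l,l+2]$. The sequence $\gamma_{\bar m_l}\beta_l$ is nonincreasing, and (12) is a convex combination. Consequently,

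$$\|\tilde x_i(t)\|\le C\gamma_{\bar m_l}\beta_l,\qquad t\in[l+1,l+2],\quad l\ge1. \tag{20}$$

The bound for $l=1$ also holds on $[0,2]$. Indeed, $1+a+\omega\le3\beta_1$, so $z_i$, $\mu_i$, and $\zeta_{i1}$ are all bounded by $C\gamma_{\bar m_1}\beta_1$ there.

*Step 4: The control loop.* Write $\sigma_i=B_i^TP_i(\xi_i-\tilde x_i)-B_i^TP_ix_i$. Since $B_i^TP_iB_i\succ0$, Lemma 2 applies with
$$X=x_i,\quad F=A_i,\quad G=B_i,\quad K=B_i^TP_i,\quad w=B_i(\Gamma_i\xi_i+\delta_i^a).$$
This proves global existence, uniqueness, and continuity of $u_i$. The same argument applies to each subnetwork $\mathscr U_i$.

As $\hat x_i(0)=\xi_i(0)=0$, we have $\|\sigma_i(t)\|<e^{-t}$. Together with (16), this gives

$$h_i(t):=\|B_i^TP_ie_i(t)\|\le C\big((1+a)e^{-t}+\|\tilde x_i(t)\|\big). \tag{21}$$

Let $\vartheta_i=e_i-B_i(B_i^TP_iB_i)^{-1}B_i^TP_ie_i$. Then $B_i^TP_i\vartheta_i=0$ and $\|e_i-\vartheta_i\|\le Ch_i$. From
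$$\dot e_i=A_ie_i+B_i(u_i+\delta_i^a-\Gamma_ix_i^*)$$
we see that $\dot\vartheta_i-A_ie_i\in\operatorname{im}B_i$. Thus, by (14), the function $V_i=\vartheta_i^TP_i\vartheta_i$ satisfies
$$\dot V_i=2\vartheta_i^TP_iA_ie_i=-\|\vartheta_i\|^2+2\vartheta_i^TP_iA_i(e_i-\vartheta_i)\le-\alpha V_i+Ch_i^2,$$
where $\alpha=1/(2\max_i\|P_i\|)$. Hence

$$\|e_i(t)\|^2\le C\Big(a^2e^{-\alpha t}+h_i(t)^2+\int_0^te^{-\alpha(t-s)}h_i(s)^2\,ds\Big). \tag{22}$$

The right side of (20) depends on the attack only through $m$ and $\omega$. For all $l$ beyond a value determined by $a$, we have $\tau_l\le c_0\omega+1$ and thus $\bar m_l\le\bar m$. The limit of $\gamma_{\bar m_l}\beta_l$ is therefore at most $\gamma_{\bar m}\bar m$, and at most $c_0\gamma_{\bar m}\omega$ when $m\le m_0$. Both UUB claims follow from (20)–(22).

If $m\le m_0$ and $\omega=0$, then $\gamma_{\bar m_l}\beta_l\le c_0\gamma_{\bar m_1}(1+a)e^{-l}$, and (22) gives exponential convergence. ∎

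**Remark 3:** The fit (11) is nonconvex, and we make no claim about its computational cost. For the sensor attacks of [1] it can be avoided. Suppose that Condition H holds and $\det S\ne0$. Replace (8)–(12) by the linear observer
$$\dot\chi_i=\sum_ja_{ij}(\hat\delta_j^s-\hat\delta_i^s)+S^T\Pi_iS\hat x_i,\qquad \hat\delta_i^s=\chi_i-S^T\Pi_i\bar x_i,\qquad \hat x_i=\bar x_i-\hat\delta_i^s,$$
assumed free of injections and initialized so that $\hat x_i(0)=0$. Using $\Pi_i\dot x_i=\Pi_iSx_i$, we find
$$\dot{\tilde x}_i=\sum_ja_{ij}(\tilde x_j-\tilde x_i)-S^T\Pi_iS\tilde x_i+\sum_ja_{ij}(\delta_i^s-\delta_j^s)+(I_n+S^T\Pi_i)\dot\delta_i^s .$$
This system is exponentially stable by Lemma 1 with $D_i=S^T\Pi_iS$, and its input is bounded when the $\dot\delta_i^s$ are. Steps 1 and 4 then give UUB containment for all locally bounded actuator attacks.

**Remark 4:** If the sensors are known to be intact, take $\hat x_i=x_i$. Steps 1 and 4 then give exponential containment without Condition H or Assumption 2, under actuator and observer injections of any growth. In comparison, [3] obtains UUB containment under at most exponential growth. That work also treats collision avoidance, which we do not. Our results use exact models, delay-free communication, and unsaturated inputs. The inputs and observer states may be unbounded as $t\to\infty$.

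## IV. Limits of Attack-Resilient Control

All the lower bounds use one observation. Fix $i$, and let
$$\dot d_j=A_jd_j+B_jv_j,\qquad j\in\mathscr U_i .$$
For $j\notin\mathscr U_i$, put $d_j=d_i$ and $v_j=0$. Starting from any closed-loop run, make the replacement

$$(x_j(0),\ \delta_j^s,\ \delta_j^a)\ \longmapsto\ (x_j(0)+d_j(0),\ \delta_j^s-d_j,\ \delta_j^a+v_j). \tag{23}$$

On $\mathscr U_i$, the states $x_j+d_j$ produce the same measurements, and hence the same inputs, as before. They are therefore the new closed-loop solution. *The errors $e_i$ of the two runs differ by $d_i$.*

**Theorem 2:** Let Assumptions 1–4 hold, and fix any distributed controller.

1. Let $p$ be a monic real polynomial with a root in the closed right half-plane. Suppose that Condition H fails or that $p$ has a root in $\operatorname{spec}(S)$. Then $e$ is unbounded for some initial state and some attack in $\mathcal C_p$. The attack can be chosen smooth, with every $p(\partial)\delta_j^a$ bounded as well.

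2. Replace $\frac12+\frac1{2m}$ by $\frac12$ in Definition 1. Then, for every $m\ge1$ and $\omega>0$, the error is unbounded for some initial state and some attack in the enlarged class $\mathcal W(m,\omega)$, whether or not Condition H holds.

**Proof:** 1) We first find a follower $i$, a root $\lambda$ of $p$ with $\operatorname{Re}\lambda\ge0$, and complex vectors $\zeta\ne0$ and $\alpha_j$ such that

$$(\lambda I_n-A_j)\zeta=B_j\alpha_j,\qquad j\in\mathscr U_i. \tag{24}$$

If $p$ has a root $\lambda\in\operatorname{spec}(S)$, take any $i$ and a corresponding eigenvector $\zeta$ of $S$. Here $\operatorname{Re}\lambda\ge0$ by Assumption 2. Otherwise (4) fails for some $i$. Take any root $\lambda$ with $\operatorname{Re}\lambda\ge0$ and a nonzero vector $\zeta_0$ in the intersection (4), and set $\zeta=(\lambda I_n-S)^{-1}\zeta_0$. In both cases Assumption 4 gives (24). After multiplication by a complex scalar, $\operatorname{Re}\zeta\ne0$.

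If $\operatorname{Re}\lambda>0$, set
$$d_j=\operatorname{Re}(e^{\lambda t}\zeta),\qquad v_j=\operatorname{Re}(e^{\lambda t}\alpha_j).$$
If $\operatorname{Re}\lambda=0$, stabilizability implies that $[A_j-\lambda I_n,\ B_j]$ has full row rank. Choose $\zeta_j$ and $\alpha_j'$ with $\zeta=(A_j-\lambda I_n)\zeta_j+B_j\alpha_j'$, and set
$$d_j=\operatorname{Re}\big(e^{\lambda t}(t\zeta+\zeta_j)\big),\qquad v_j=\operatorname{Re}\big(e^{\lambda t}(t\alpha_j+\alpha_j')\big).$$

In both cases, substitution shows that $\dot d_j=A_jd_j+B_jv_j$, and the differences $d_j-d_{j'}$ are bounded. The signals $p(\partial)d_j$ and $p(\partial)v_j$ are bounded because $p(\partial)e^{\lambda t}=0$ and $p(\partial)(te^{\lambda t})=p'(\lambda)e^{\lambda t}$. Finally, $d_i$ is unbounded along the times at which $e^{\lambda t}$ is real and positive.

Apply (23) to an attack-free run. Both runs have attacks of the stated kind, and their errors differ by the unbounded signal $d_i$. At least one of the errors is unbounded.

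2) Take $d_j$ and $v_j$ from part 1, with $p$ the characteristic polynomial of $S$. Scale them so that $\|d_j-d_{j'}\|\le\omega$. Choose a locally Lipschitz function $\chi$ with values in $[0,1]$ that equals $0$ on the first half and $1$ on the second half of each window, except on transition intervals. Make these intervals so short that, within each window, every $d_j$ has $L^2$ norm at most $\omega$ over them.

In the first run, use $\delta_j^s=\chi d_j$ and $\delta_j^a=0$. On every window, this sensor attack is within $\omega$ of a function that vanishes on the first half. After (23), the sensor attack is $(\chi-1)d_j$, which is within $\omega$ of a function that vanishes on the second half. Both attacks satisfy (3), so both lie in the enlarged class. The errors again differ by $d_i$. ∎

Theorem 1, Remark 2, and part 1 of Theorem 2 together give an exact criterion.

**Corollary 1:** Let Assumptions 1–4 hold, and let $p$ be a monic real polynomial with a root in the closed right half-plane. Some distributed controller keeps $e$ bounded for all initial states and all attacks in $\mathcal C_p$ if and only if Condition H holds and $p$ has no root in $\operatorname{spec}(S)$. The controller (6)–(14) does so for all such $p$ simultaneously.

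In particular, the problem of [1], in which $\dot\delta_i^s$ and $\dot\delta_i^a$ are bounded, is solvable if and only if Condition H holds and $\det S\ne0$.

**Remark 5:** Theorem 1 of [1] assumes neither condition. In its proof, the coupling term $\vec\Delta_i$ is treated as bounded, although it contains the neighbors' estimation errors, whose boundedness is being proved. Corollary 1 shows that no other controller can close this gap.

It remains to consider sensor attacks whose common part is unrestricted. Let
$$\Lambda(t)=1+\int_0^t\|e^{Ss}\|\,ds .$$
By Assumption 2, $\Lambda(t)\ge1+t$.

**Theorem 3:** Let Assumptions 1–4 hold.

1. Under Condition H, the controller of Section III with $\hat z_i\equiv0$ guarantees
$$\|e(t)\|\le C(1+a+\omega)\Lambda(t),\qquad t\ge0,$$
for every admissible attack. Here $a$ bounds the initial states, $\omega$ is as in (3), and $C$ depends only on the system matrices and the graph.

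2. For every distributed controller and every $\omega>0$, some admissible attack satisfying (3) gives
$$\limsup_{t\to\infty}\|e(t)\|/\Lambda(t)>0 .$$

**Proof:** 1) Steps 1, 2, and 4 in the proof of Theorem 1 hold for every admissible attack. We have $\|e^{St}\|\le1+\|S\|\int_0^t\|e^{Ss}\|ds$, so (18) gives
$$\|\tilde x_i\|=\|z_i+\mu_i\|\le C(1+a+\omega)\Lambda .$$
Since $\Lambda$ is increasing, (21) and (22) prove the claim.

2) Among the eigenvalues of $S$ with largest real part, choose $\lambda=\lambda_1+\mathrm i\lambda_2$ having a Jordan block of the largest size $n_0$. Choose $\zeta$ with $(S-\lambda I_n)^{n_0}\zeta=0$ and $(S-\lambda I_n)^{n_0-1}\zeta\ne0$. The solution of $\dot z=Sz+e^{\mathrm i\lambda_2t}\zeta$ with $z(0)=0$ is
$$z(t)=e^{\mathrm i\lambda_2t}\sum_{k=0}^{n_0-1}\Big(\int_0^te^{\lambda_1s}\frac{s^k}{k!}\,ds\Big)(S-\lambda I_n)^k\zeta .$$
The vectors in this sum are linearly independent, and the Jordan form gives $\|e^{Ss}\|\le Ce^{\lambda_1s}\sum_{k<n_0}s^k/k!$. Hence $\|z(t)\|\ge c(\Lambda(t)-1)$ for some $c>0$. One of $\operatorname{Re}z$ and $\operatorname{Im}z$, call it $z_0$, therefore satisfies $\limsup\|z_0\|/\Lambda>0$. Also, $\dot z_0-Sz_0$ is bounded.

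Choose $K_j$ with $A_j+B_jK_j$ Hurwitz. Generate $d_j$ from $d_j(0)=0$ with the input $v_j=\Gamma_jz_0+K_j(d_j-z_0)$. Then
$$\partial(d_j-z_0)=(A_j+B_jK_j)(d_j-z_0)-(\dot z_0-Sz_0),$$
so every $d_j-z_0$ is bounded. Scale the signals so that $\|d_j-d_{j'}\|\le\omega$, and apply (23) to an attack-free run. Since $\limsup\|d_i\|/\Lambda>0$, the error of at least one of the two runs has the same property. ∎

## V. Illustrative Example

We use the following matrices from the example in [1]:
$$S=\begin{bmatrix}1&-2\\1&-1\end{bmatrix},\qquad A_1=\begin{bmatrix}2&-3\\4&-4\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\3\end{bmatrix}.$$
Here $\operatorname{spec}(S)=\{\pm\mathrm i\}$ and $\Gamma_1=[-1\ \ 1]$. Two followers receive from each other, and follower 1 also receives from the leaders. Assumptions 1–4 hold in both cases below.

*A shared input direction.* Let $A_2=S$ and $B_2=B_1$. For $d(t)=[5t-1,\ \ 2t-3]^T$, direct calculation gives
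$$\dot d=A_1d+B_1(-4t-2)=A_2d+B_2(-t).$$
The attack
$$\delta_1^s=\delta_2^s=-d,\qquad \delta_1^a=-4t-2,\qquad \delta_2^a=-t$$
meets every hypothesis of [1]. By (23), it displaces both followers by $d(t)$ without changing any measurement, and any small multiple of it acts in the same way. No controller keeps the error bounded both with and without this attack.

*Distinct input directions.* Now take another pair from [1],
$$A_2=\begin{bmatrix}2&0\\3&3\end{bmatrix},\qquad B_2=\begin{bmatrix}-1\\-2\end{bmatrix},\qquad \Gamma_2=[1\ \ 2].$$
Condition H holds. Let $\delta_i^a=\exp(\exp t)$, and let each $\delta_i^s$ be a common signal $\delta$ plus a bounded, locally Lipschitz term. By Theorem 1, one and the same controller achieves UUB containment in both of these cases:

- The entries of $\delta$ are finite linear combinations of terms $t^ke^{\lambda_1t}\cos(\lambda_2t+\phi)$ with $\lambda_1+\mathrm i\lambda_2\ne\pm\mathrm i$.
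- The signal $\delta$ is locally Lipschitz, is affine on each interval $[l,l+\frac34]$ with arbitrary coefficients, and is otherwise arbitrary.

If $\delta$ may be any locally Lipschitz signal, Theorem 3 shows that the error can be held to $O(t)$ however fast $\delta$ grows, and that no controller guarantees $o(t)$.

## VI. Conclusion

Under Assumptions 1–4, resilience to correlated sensor attacks combined with actuator attacks depends on the diversity of the followers' input directions and on the separation of the attack modes from the leaders' modes. When Condition H holds, one distributed controller handles all nonresonant attacks with no limit on their growth. The derivative bound of [1] can then be removed entirely for the actuators. For the sensors it can be replaced by nonresonance, and dropping it altogether costs an error of order exactly $\int_0^t\|e^{Ss}\|ds$. Efficient computation of the window fit, uncertain models, and partial state measurements remain open.
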